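\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}{Definition}

\title{Approximate minimization of weighted automata\\ with nearly optimal state overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted automata include hidden Markov models and linear state space models. Their exact minimization is classical, but finding the best $\ell^2$ approximation with $r$ states is a nonconvex problem. For every alphabet and every $s\geq r$, we compute in polynomial time an automaton with $s$ states whose squared error is at most $(s+1)/(s+1-r)$ times that of the best automaton with $r$ states, up to an exponentially small additive term. Thus fewer than $(1+1/\varepsilon)r$ states give the factor $1+\varepsilon$, and $r$ states give the factor $r+1$, however long the memory of the automaton is. Under the Small Set Expansion Hypothesis, we prove that the exponent of $1/\varepsilon$ cannot be lowered and that no constant factor is attainable with $r$ states. The algorithm rests on an exact description of the attainable errors by a linear matrix inequality and an eigenvalue count. The matrix geometric mean turns a solution of the inequality into an automaton.
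\end{abstract}

\section{Introduction}

Many models of sequential data update a state vector by a matrix that depends on the current symbol. Examples are hidden Markov models, predictive state representations, and state space models with token-dependent transitions. The dimension of the state governs the cost of storing and running such a model. It is therefore natural to ask how well a large model can be replaced by a small one, and whether a good replacement can be found efficiently. The same question arises in learning when the data do not come from any small model.

Let $\Sigma$ be a finite alphabet and $\Sigma^*$ the set of finite words over it. We write $|x|$ for the Euclidean norm of a vector and $|w|$ for the length of a word. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.

\begin{defn}
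A weighted automaton with $n$ states consists of matrices $C\in\RR^{p\times n}$, $A_a\in\RR^{n\times n}$ for $a\in\Sigma$, and $B\in\RR^{n\times m}$. It computes the function
\[
f(w)=CA_wB,\qquad A_w=A_{a_k}\cdots A_{a_1}\quad\text{for } w=a_1\cdots a_k\in\Sigma^*.
\]
We say that a function has at most $n$ states if such an automaton computes it.
\end{defn}

The usual scalar automata have $p=m=1$. A one-letter alphabet gives the impulse responses of linear time-invariant systems.

\begin{defn}
Put $\|f\|_2^2=\sum_{w\in\Sigma^*}\|f(w)\|_F^2$. For $\|f\|_2<\infty$, the optimal error with $r$ states is
\[
e_r(f)=\inf\{\|f-g\|_2:\ g \text{ has at most $r$ states}\}.
\]
\end{defn}

\emph{Approximate minimization} asks for a small automaton whose error is close to $e_r(f)$. Balle, Panangaden and Precup \cite{BPP15,BPP19} formulated this problem, with the analysis of spectral learning as a main motivation. They observed that it is not convex, and instead truncated a canonical form built from the singular value decomposition of the Hankel matrix $(f(uw))_{u,w}$. Their error bound involves the discarded singular values rather than $e_r(f)$. The two can be far apart, because the Hankel matrix contains a word of length $k$ in $k+1$ places. For the indicator of one such word, $k+1$ singular values equal $1$, while $e_r(f)\leq1$ for all $r$. Later work solved the one-letter case for the operator norm of the Hankel matrix \cite{BLPPR} and began the study of larger alphabets in that norm \cite{LPR}.

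More is known for tensor trains \cite{Oseledets}, which act on words of one fixed length and use different matrices at each position. Cedillo Vayson de Pradenne and Cotler \cite{CC} recently showed that one sweep produces a train of rank $s$ whose squared error is within $(s+1)/(s+1-r)$ of the best train of rank $r$. An automaton must reuse the same matrices at all positions, and converting a train into an automaton multiplies the number of states by the length of the words.

In this paper we determine, up to lower order terms in the exponent, how many states an efficient algorithm needs in order to compete with the best $r$-state automaton. There are three results.
\begin{enumerate}
\item We characterize the errors attainable with a given number of states, and construct an automaton from any solution of the characterizing inequality (Theorem~\ref{thm:round} and Corollary~\ref{cor:formula}).
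\item For all $s\geq r$ we compute an automaton with $s$ states and squared error at most $\frac{s+1}{s+1-r}e_r(f)^2+\eta\|f\|_2^2$, in time polynomial in the input size and $\log(1/\eta)$ (Theorem~\ref{thm:main}). In particular, $O(r/\varepsilon)$ states give the factor $1+\varepsilon$.
\item Assuming the Small Set Expansion Hypothesis, $r/\varepsilon^{1-\beta}$ states are not enough for any $\beta>0$, and $r$ states do not allow any constant factor (Theorems~\ref{thm:few} and~\ref{thm:many}).
\end{enumerate}

\section{State reduction by semidefinite programming}

Let $f$ be computed by an automaton and satisfy $0<\|f\|_2<\infty$. Define
\[
(Ox)(w)=CA_wx,\qquad \Phi(X)=\sum_{a\in\Sigma}A_a^TXA_a .
\]
Thus $Ox$ is the future output from the state $x$, and $\Phi$ is a linear map on symmetric matrices that preserves $\preceq$. With $(\partial_a y)(w)=y(aw)$ we have $\partial_aO=OA_a$.

We first normalize the automaton, as in \cite{BPP19}. Exact minimization takes polynomial time \cite{BR}. After it, the columns of the matrices $A_uB$ span $\RR^n$ and $O$ is injective. Since $(OA_uB)(w)=f(uw)$, the map $O$ takes values in $\ell^2(\Sigma^*;\RR^p)$, and $\Gamma=O^TO$ is positive definite. Moreover $x^T\Phi^k(\Gamma)x=\sum_{|w|\geq k}|CA_wx|^2\to0$, so $\Phi^k\to0$. Hence $\Gamma$ is the unique symmetric solution of the linear system $\Gamma=C^TC+\Phi(\Gamma)$. After a change of basis, $\Gamma=I$. From now on, therefore,
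\begin{equation}\label{eq:normal}
O \text{ is an isometry},\qquad C^TC+\Phi(I)=I,\qquad \|f\|_2=\|B\|_F .
\end{equation}
We also set
\begin{equation}\label{eq:W}
W=\sum_{k\geq0}\Phi^k(I),\qquad \kappa=\|W\|,\qquad\text{so that}\quad W-\Phi(W)=I,\quad I\preceq W\preceq\kappa I .
\end{equation}
As $x^TWx=\sum_w(|w|+1)|CA_wx|^2$, the number $\kappa$ measures the memory of the automaton. It can be exponentially large. For rational input, however, $\log\kappa$ is polynomial in the input length, because $\kappa$ is an eigenvalue of the rational matrix $\Gamma^{-1}(\mathrm{Id}-\Phi)^{-1}(\Gamma)$ formed before the change of basis.

Running times count arithmetic operations on real numbers and eigendecompositions of symmetric matrices. We use the following standard consequence of the ellipsoid method \cite[Chapter 5]{BN}.
\begin{quote}
(E) Suppose that the data of a semidefinite program and all its feasible points have norm at most $\Lambda$, and that at some point every constraint matrix is $\succeq\Lambda^{-1}I$. Then a feasible point whose value is within $\gamma$ of the optimum can be computed in time polynomial in the dimensions and $\log(\Lambda/\gamma)$.
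\end{quote}

\subsection{The case of a prescribed error}

We measure the error separately for each state $x$, by a quadratic form $x^TXx$. Every small automaton gives a form of a special kind.

\begin{lem}\label{lem:relax}
Let $g$ have at most $r$ states and $\|g\|_2<\infty$. There is a symmetric $X$ with $\Phi(X)\preceq X\preceq I$ such that $I-X$ has rank and trace at most $r$, and
\[
(B\xi)^TX(B\xi)\leq\|(f-g)\xi\|_2^2,\qquad\forall\,\xi\in\RR^m .
\]
\end{lem}

\begin{proof}
Let $U\subset\ell^2(\Sigma^*;\RR^p)$ be the span of the functions $w\mapsto g(uw)\xi$. It has dimension at most $r$, contains every $g\xi$, and is invariant under each $\partial_a$. Let $P_U$ be the orthogonal projection onto $U$, and put $X=I-O^TP_UO$. Then $I-X$ is positive semidefinite, with rank and trace at most $r$. The number $x^TXx$ is the squared distance from $Ox$ to $U$, which gives the displayed bound. Finally, for $y=P_UOx$,
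\[
x^TXx=\|Ox-y\|_2^2\geq\sum_a\|OA_ax-\partial_ay\|_2^2\geq\sum_a(A_ax)^TX(A_ax). \qedhere
\]
\end{proof}

Our first theorem is a converse. Every solution of $\Phi(X)\preceq X$ is attainable, and the price is one state for each eigenvalue of $X$ below $1$.

\begin{thm}\label{thm:round}
Let $X$ be symmetric with $\Phi(X)\preceq X$ and with at most $s$ eigenvalues smaller than $1$. For every $\eta\in(0,1)$ one can compute $\hat C\in\RR^{p\times s}$, $\hat A_a\in\RR^{s\times s}$ and $M\in\RR^{s\times n}$ such that
\begin{equation}\label{eq:round}
\sum_{w\in\Sigma^*}|CA_wx-\hat C\hat A_wMx|^2\leq x^TXx+\eta|x|^2,\qquad\forall\,x\in\RR^n .
\end{equation}
The running time is polynomial in $n$, $s$, $p$, $|\Sigma|$ and $\log\big(\kappa(2+\|X\|)/\eta\big)$.
\end{thm}

The proof is completed in Appendix A. Here we explain it and prove its main step. We look for a matrix $M$ with $s$ rows such that $Y=M^TM$ satisfies
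\[
I-X\preceq Y\preceq C^TC+\Phi(Y).
\]
The left inequality says that $Mx$ retains enough of the norm of $x$. The right one says that $Mx$ is obtained by a contraction from $Cx$ and the vectors $MA_ax$. The blocks of that contraction will be the matrices of the new automaton. The difficulty is to satisfy both inequalities with rank $s$.

For positive definite $S$ and $T$, the geometric mean is
\[
S\#T=S^{1/2}(S^{-1/2}TS^{-1/2})^{1/2}S^{1/2}.
\]
It is symmetric in $S,T$ and monotone in each. It commutes with inversion and with invertible congruences, and $(aS)\#(bT)=\sqrt{ab}\,(S\#T)$ for $a,b>0$. It is also the largest symmetric $P$ for which $\left(\begin{smallmatrix}S&P\\P&T\end{smallmatrix}\right)\succeq0$. See \cite{Ando} and \cite[Section 4.1]{Bhatia}.

\begin{lem}\label{lem:key}
Let $H$ be symmetric and invertible, and suppose that $\Delta=C^TC+\Phi(H)-H\succeq\theta I$ with $\theta>0$. Put $E=C^TC+\Delta$, and for positive definite $P$ define
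\[
\iota(P)=HP^{-1}H,\qquad \cG(P)=E+\Phi(P),\qquad \cG'=\iota\circ\cG\circ\iota,\qquad \cF(P)=\cG(P)\,\#\,\cG'(P).
\]
Then $\cF$ has a unique fixed point $P_*$, and $0\prec P\preceq\cF(P)$ implies $P\preceq P_*$. The matrix $Y_*=(P_*+H)/2$ is positive semidefinite, its rank is the number of positive eigenvalues of $H$, and
\begin{equation}\label{eq:sandwich}
H\preceq Y_*\preceq C^TC+\Phi(Y_*).
\end{equation}
\end{lem}

\begin{proof}
The map $\iota$ is an order-reversing involution, and $\iota(S\#T)=\iota(S)\#\iota(T)$. Hence $\cF$ is continuous and monotone, and $\cF\circ\iota=\iota\circ\cF$.

\emph{Existence.} Let
\begin{equation}\label{eq:P0}
\lambda_0=\max\{\|E\|,\|H\|,\|H\|^2/\theta\},\qquad P_0=\lambda_0W .
\end{equation}
By \eqref{eq:W}, $\cG(P_0)=E+P_0-\lambda_0I\preceq P_0$. For every $P\succ0$ we have $\cG'(P)\preceq\iota(E)\preceq P_0$. So $\cF(P_0)\preceq P_0$, and applying $\iota$ gives $\cF(\iota(P_0))\succeq\iota(P_0)$. Also $\iota(P_0)\preceq\lambda_0I\preceq P_0$. The iterates $\cF^j(P_0)$ therefore decrease and stay above $\iota(P_0)$. Their limit is a fixed point $P_*$ with $\iota(P_0)\preceq P_*\preceq P_0$.

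\emph{Comparison.} Let $P'$ be any fixed point and let $0\prec P\preceq\cF(P)$. Take the least $\lambda$ with $P\preceq\lambda P'$, and suppose that $\lambda>1$. Since $E\succ0$,
\[
\cG(\lambda P')=\lambda\cG(P')-(\lambda-1)E\preceq\lambda'\cG(P')\quad\text{for some }\lambda'<\lambda .
\]
From $\cG(\iota(P')/\lambda)\succeq\cG(\iota(P'))/\lambda$ we get $\cG'(\lambda P')\preceq\lambda\cG'(P')$. Thus $P\preceq\cF(P)\preceq\cF(\lambda P')\preceq\sqrt{\lambda\lambda'}\,P'$, contrary to the choice of $\lambda$. So $P\preceq P'$. In particular, the fixed point is unique.

\emph{Rank.} Since $\iota(P_*)$ is also a fixed point, $\iota(P_*)=P_*$. Equivalently, $J=P_*^{-1/2}HP_*^{-1/2}$ satisfies $J^2=I$. Hence
\[
P_*\pm H=P_*^{1/2}(I\pm J)P_*^{1/2}\succeq0 .
\]
This gives $Y_*\succeq0$ and $Y_*\succeq H$. The claim on the rank follows from Sylvester's law of inertia.

\emph{The upper inequality.} Write $G=\cG(P_*)$. By the definitions of $\Delta$ and $E$,
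\[
G+H=\Phi(P_*+H)+2C^TC\succeq0,\qquad G-H=\Phi(P_*-H)+2\Delta\succeq0 .
\]
So $\|G^{-1/2}HG^{-1/2}\|\leq1$, that is, $\iota(G)\preceq G$. As $\cG'(P_*)=\iota(G)$, we obtain $P_*=G\#\iota(G)\preceq G$. Therefore $Y_*\preceq(G+H)/2=C^TC+\Phi(Y_*)$.
\end{proof}

Lemma~\ref{lem:relax}, together with Theorem~\ref{thm:round} applied to the columns of $B$ with $\eta\to0$, gives an exact formula for the optimal error.

\begin{cor}\label{cor:formula}
For every $r\geq0$,
\[
e_r(f)^2=\inf\{\tr(B^TXB):\ \Phi(X)\preceq X,\ \text{at most $r$ eigenvalues of $X$ are smaller than }1\}.
\]
\end{cor}

\subsection{The case of a prescribed number of states}

The eigenvalue count is the only nonconvex condition in Corollary~\ref{cor:formula}. We replace it by a trace bound, and recover it afterwards by multiplying $X$ by a scalar.

\begin{thm}\label{thm:main}
Let $s\geq r\geq1$ and $\eta\in(0,1)$. One can compute an automaton with at most $s$ states whose function $g$ satisfies
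\begin{equation}\label{eq:main}
\|f-g\|_2^2\leq\frac{s+1}{s+1-r}\,e_r(f)^2+\eta\|f\|_2^2 ,
\end{equation}
in time polynomial in $n$, $p$, $m$, $|\Sigma|$ and $\log(2\kappa/\eta)$.

In addition, suppose that the columns of $f$ are divided into groups $f_1,\ldots,f_k$. The statement remains true if the error, on the left of \eqref{eq:main} and in the definition of $e_r(f)$, is taken to be $\max_j\|f_j-g_j\|_2$.
\end{thm}

\begin{proof}
We prove the version with groups, which contains the first as the case $k=1$. We may assume $n>s$ and $\|f\|_2=1$. Let $B_j$ consist of the columns of $B$ in group $j$, and consider the program
\begin{equation}\label{eq:sdp}
\text{minimize }\tau\quad\text{subject to}\quad \Phi(X)\preceq X\preceq I,\quad\tr(I-X)\leq r,\quad \tr(B_j^TXB_j)\leq\tau\leq2\ \ \forall j .
\end{equation}
By Lemma~\ref{lem:relax}, its value is at most $e_r(f)^2$. A feasible $X$ satisfies $X\succeq\Phi^i(X)\to0$, so $0\preceq X\preceq I$. The point
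\[
X_0=\Big(1-\frac1{2n}\Big)I+\frac{W}{4n\kappa},\qquad\tau_0=\frac32
\]
satisfies every constraint with margin at least $1/(4n\kappa)$, by \eqref{eq:normal} and \eqref{eq:W}. Put $c=(s+1)/(s+1-r)\leq n$. By (E) we can compute a feasible $(X,\tau)$ with $\tau\leq e_r(f)^2+\eta/(2c)$.

Let $\lambda$ be the $(s+1)$th smallest eigenvalue of $X$. Then $(s+1)(1-\lambda)\leq\tr(I-X)\leq r$, so $\lambda\geq1/c$. Thus $cX$ has at most $s$ eigenvalues smaller than $1$, and $\Phi(cX)\preceq cX$. Apply Theorem~\ref{thm:round} to $cX$ with accuracy $\eta/2$, and set $g(w)=\hat C\hat A_wMB$. Summing \eqref{eq:round} over the columns of $B_j$ gives $\|f_j-g_j\|_2^2\leq c\tau+\eta/2$ for every $j$.
\end{proof}

The choice $s=r+\lceil r/\varepsilon\rceil-1$ gives the factor $1+\varepsilon$ with fewer than $(1+1/\varepsilon)r$ states. The choice $s=2r-1$ gives the factor $2$, and $s=r$ gives the factor $r+1$. The version with groups covers several tasks that share one small model and are judged by the worst of their errors.

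\begin{remark}
No other rounding of \eqref{eq:sdp} achieves a smaller factor relative to its value. Take $n=s+1$, $\Sigma=\{1,\ldots,n\}^2$ and $\zeta\in(0,1)$. Let $C=\sqrt\zeta I$ and $B=I/\sqrt n$, and let the only nonzero entry of $A_{(u,v)}$ be $\sqrt{(1-\zeta)/n}$, in position $(v,u)$. With $\bar x=\tr(X)/n$ we have $\Phi(X)=(1-\zeta)\bar xI$ and $\tr(B^TXB)=\bar x$. The feasible point $(1-r/n)I$ has value $1/c$. If $X\succeq\Phi(X)$ has an eigenvalue at least $1$, then $n\bar x\geq1+s(1-\zeta)\bar x$. By Corollary~\ref{cor:formula}, $e_s(f)^2\geq1/(1+s\zeta)$, which tends to $1$ as $\zeta\to0$.
\end{remark}

\subsection{The case of state space models and sampled words}

Consider a state space model whose transition is selected by the current token:
\begin{equation}\label{eq:ssm}
x_0=0,\qquad x_t=A(a_t)x_{t-1}+B\xi_t,\qquad y_t=Cx_t .
\end{equation}
The tokens $a_t$ are independent, with known probabilities $\pi_a>0$. The inputs $\xi_t$ are centered and uncorrelated, have identity covariance, and are independent of the tokens. For a second model of this form driven by the same tokens and inputs, with outputs $\hat y_t$, define the loss as $\lim_{t\to\infty}\EE|y_t-\hat y_t|^2$.

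\begin{cor}
Suppose that $v=\lim_t\EE|y_t|^2$ is finite, and let $s\geq r\geq1$. In the time of Theorem~\ref{thm:main} one can compute a model of dimension at most $s$ whose loss is at most $\frac{s+1}{s+1-r}$ times the optimal loss in dimension $r$, plus $\eta v$.
\end{cor}

\begin{proof}
Associate with each model the automaton with $A_a=\sqrt{\pi_a}\,A(a)$. This is a bijection that preserves the dimension. Expanding \eqref{eq:ssm} gives $\EE|y_t-\hat y_t|^2=\sum_{|w|<t}\|f(w)-g(w)\|_F^2$. So the loss is $\|f-g\|_2^2$, and $v=\|f\|_2^2$.
\end{proof}

For one token this is $\mathcal H_2$ model reduction in discrete time. The next consequence is an agnostic learning bound. It makes no assumption on the source and involves no Hankel singular value.

\begin{cor}
Let $\mu$ be any probability distribution on $\Sigma^*$, and let $s\geq r\geq1$. From $N$ independent samples one can compute, in time polynomial in $N$, $|\Sigma|$ and their total length, a function $g$ with at most $s$ states such that, with probability at least $1-\delta$,
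\[
\|\mu-g\|_2\leq\sqrt{\frac{s+1}{s+1-r}}\left(e_r(\mu)+3\,\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt N}\right).
\]
\end{cor}

\begin{proof}
The empirical distribution $\hat\mu$ satisfies $\EE\|\hat\mu-\mu\|_2^2\leq1/N$. Changing one sample moves it by at most $\sqrt2/N$. By McDiarmid's inequality, $\|\hat\mu-\mu\|_2\leq(1+\sqrt{\ln(1/\delta)})/\sqrt N$ with probability at least $1-\delta$. The prefix tree of the sample is an automaton for $\hat\mu$, and $\kappa$ is at most one plus the length of the longest sample. Apply Theorem~\ref{thm:main} to $\hat\mu$ with $\eta=1/N$. The triangle inequality and the bound $e_r(\hat\mu)\leq e_r(\mu)+\|\hat\mu-\mu\|_2$ finish the proof.
\end{proof}

\section{Hardness Analysis}

We now show that extra states are needed at both ends of the trade-off in Theorem~\ref{thm:main}. In this section $p=m=1$, the alphabet is part of the input, and $f$ is the indicator of a finite language given by a deterministic automaton.

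Consider an $h$-regular graph on a set $V$ of $N$ vertices, with each edge regarded as two opposite arcs. Let $R$ be the symmetric transition matrix of its random walk. For $S\subset V$, let $\omega(S)=\la1_S,R1_S\ra/N$ be the fraction of arcs with both ends in $S$.

The Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer \cite{RS} asserts that for every $\alpha>0$ there is $\mu>0$ for which the following is NP-hard: distinguish regular graphs in which some set of $\mu N$ vertices has $\omega(S)\geq(1-\alpha)\mu$ from those in which every such set has $\omega(S)\leq\alpha\mu$. We use a consequence due to Raghavendra, Steurer and Tulsiani \cite{RST}; see also the formulation in \cite{WAPL}.

\begin{lem}[\cite{RST}]\label{lem:rst}
Assume SSEH. There is $\alpha_0\in(0,1/4]$ such that for all $\alpha\in(0,\alpha_0]$, all integers $q\geq2$ and all $\gamma>0$, it is NP-hard to distinguish the following two cases for a regular graph.
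\begin{itemize}
\item[] \emph{Yes:} some set $S$ of $N/q$ vertices has $\omega(S)\geq(1-2\alpha)/q$.
\item[] \emph{No:} every set $S$ has $\omega(S)\leq(|S|/N)^{1+\alpha/4}+\gamma$.
\end{itemize}
\end{lem}

In the original statement, the first term in the No case is the noise stability of a Gaussian half-line of measure $\mu=|S|/N$ at correlation $1-\alpha/2$. By hypercontractivity \cite[Chapter 11]{ODonnell}, this is at most $\mu^{2/(2-\alpha/2)}\leq\mu^{1+\alpha/4}$. We may assume that $q$ divides $N$.

Both reductions use the same language. Fix $L\geq3$, and encode a walk $v_1,e_1,v_2,\ldots,e_{L-1},v_L$, where $e_j$ is an arc from $v_j$ to $v_{j+1}$, by the word of $L+1$ letters
\[
(0,v_1)\,(1,e_1)\cdots(L-1,e_{L-1})\,(L,v_L).
\]
Call these words legal. They are recognized by a deterministic automaton with an initial state, a final state, and a state $\nu=(j,v)$ for each $1\leq j\leq L$ and $v\in V$. Since scaling does not affect ratios of errors, we let $f$ be their indicator normalized to $\|f\|_2=1$.

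Let $\lambda_\nu$ be the normalized indicator of the prefixes that lead to $\nu$, and $\rho_\nu$ that of the suffixes accepted from $\nu$. Each of the two families is orthonormal. With $(\lambda\cdot\rho)(w)=\sum_{uu'=w}\lambda(u)\rho(u')$, regularity gives
\begin{equation}\label{eq:cut}
f=N^{-1/2}\sum_{v\in V}\lambda_{(j,v)}\cdot\rho_{(j,v)},\qquad j=1,\ldots,L .
\end{equation}
Let $\sigma(S)$ be the probability that a uniformly random walk $v_1,\ldots,v_L$ stays in $S$. Deleting the states $(j,v)$ with $v\notin S$ shows that
\begin{equation}\label{eq:yes}
e_{L|S|+2}(f)^2\leq1-\sigma(S).
\end{equation}

\begin{thm}\label{thm:few}
Assume SSEH. For every integer $k\geq1$ there is $\delta>0$ such that, given $f$, $r$ and $\tau$, it is NP-hard to distinguish
\[
e_r(f)^2\leq\tau\qquad\text{from}\qquad e_s(f)^2>k\tau,\quad s=\lfloor(1+\delta)r\rfloor .
\]
\end{thm}

\begin{proof}
Take $L=16k$ and $\alpha=\min\{\alpha_0,1/(2L)\}$. Choose $q$ large and then $\gamma$ small so that
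\begin{equation}\label{eq:choice}
L^2\big((2L/q)^{1+\alpha/4}+\gamma\big)\leq L/(2q).
\end{equation}
Put $t=N/q$, $r=L(N-t)+2$, $\tau=2/q$ and $\delta=1/(4q)$.

In the Yes case, the walk starts in $S$ with probability $1/q$, and at each step it enters $S$ from outside with probability at most $2\alpha/q$. So \eqref{eq:yes}, applied to $V\setminus S$, gives $e_r(f)^2\leq\tau$.

In the No case, let $g$ have at most $s$ states and finite norm. Since $r\leq LN$ and $Lt\geq8$, we have $LN-s\geq d:=Lt/2$. The span $U$ of the functions $w\mapsto g(uw)$ has dimension at most $s$. So the span of the $LN$ functions $\rho_\nu$ contains a $d$-dimensional subspace orthogonal to $U$. Let $Q$ be the matrix, in the basis $(\rho_\nu)$, of the orthogonal projection onto that subspace, and put
\[
\varphi=\sum_{\nu,\nu'}Q_{\nu\nu'}\,\lambda_\nu\cdot\rho_{\nu'} .
\]
Then $\la g,\varphi\ra=\sum_{\nu,u}\lambda_\nu(u)\big\la g(u\,\cdot),\sum_{\nu'}Q_{\nu\nu'}\rho_{\nu'}\big\ra=0$.

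For $\nu\neq\nu'$, a word in the support of $\lambda_\nu\cdot\rho_{\nu'}$ has exactly one pair of adjacent letters that cannot be adjacent in a legal word, and this pair determines $\nu$ and $\nu'$. These functions are therefore orthonormal, and they vanish on legal words. The function $\lambda_{(j,v)}\cdot\rho_{(j,v)}$ is the normalized indicator of the walks with $v_j=v$. Two such functions, indexed by $(i,u)$ and $(j,v)$, have inner product $(R^{|i-j|})_{uv}$. With $z_j(v)=Q_{(j,v),(j,v)}$ and $\tr Q=\|Q\|_F^2=d$, we obtain
\[
\la f,\varphi\ra=\frac d{\sqrt N},\qquad\|\varphi\|_2^2=d+\sum_{i\neq j}\la z_i,R^{|i-j|}z_j\ra .
\]
Each $z_j$ lies in the polytope $\{z\in[0,1]^V:\sum_vz(v)\leq Lt\}$, which $R$ maps into itself. Its vertices are indicators of sets of size at most $Lt$. Hence each term of the last sum is at most $\la1_S,R1_{S'}\ra\leq N\omega(S\cup S')$ for two such sets $S,S'$. By \eqref{eq:choice}, the sum is at most $NL/(2q)=d$. Therefore
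\[
\|f-g\|_2^2\geq\frac{\la f-g,\varphi\ra^2}{\|\varphi\|_2^2}\geq\frac d{2N}=\frac{4k}q=2k\tau. \qedhere
\]
\end{proof}

Theorem~\ref{thm:few} rules out a constant factor with $r$ states. The next result concerns factors close to $1$, and shows that the exponent of $1/\varepsilon$ in Theorem~\ref{thm:main} is optimal. Its proof is in Appendix B.

\begin{thm}\label{thm:many}
Assume SSEH, and let $\beta\in(0,1)$. For every sufficiently small rational $\varepsilon>0$, given $f$, $r$ and $\tau$, it is NP-hard to distinguish
\[
e_r(f)^2\leq\tau\qquad\text{from}\qquad e_s(f)^2>(1+\varepsilon)\tau,\quad s=\lfloor r/\varepsilon^{1-\beta}\rfloor .
\]
\end{thm}

In both theorems the No case holds with a margin that is a constant multiple of $\|f\|_2^2$. The squared distance between two rational automata can be computed by solving a linear system. So, under SSEH and unless $\mathrm P=\mathrm{NP}$, the corresponding approximation algorithms do not exist, even if they are allowed the additive term in \eqref{eq:main}.

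\section{Discussion and Conclusion}

Earlier algorithms for weighted automata work through the Hankel matrix. The truncation of \cite{BPP15,BPP19} applies to all alphabets, with an error bound in terms of singular values. The method of \cite{BLPPR} is optimal, but for one letter and for the operator norm of that matrix. In $\mathcal H_2$ model reduction, interpolation methods aim at first-order optimality conditions \cite{GAB}, algebraic methods find the global optimum when the order drops by one \cite{HMC}, and the semidefinite relaxation of \cite{NI} is exact under additional conditions. Theorem~\ref{thm:main} compares the output with the global $\ell^2$ optimum for every input and every alphabet. We know of no earlier published guarantee of this kind that is independent of the length of the words.

For tensor trains of order $d$, successive truncation gives the factor $d-1$ in squared error \cite{Oseledets}. Sketching gives the factor $1+\varepsilon$ with rank $O(dr/\varepsilon)$, up to logarithms \cite{MWZ}. The closest result to Theorem~\ref{thm:main} is that of \cite{CC}, which removes $d$ by shrinking singular values in the manner of Frequent Directions \cite{GLPW}. The constant $(s+1)/(s+1-r)$ appears there. That proof follows a sweep along a finite chain and produces new matrices at each step. Lemma~\ref{lem:key} produces one set of matrices for all positions, and the bound \eqref{eq:round} holds for all initial states at once.

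The existence part of Theorem~\ref{thm:round} is related to the theorem of Adamyan, Arov and Krein \cite{AAK}, in which an eigenvalue count also determines the degree of an approximant. Treil and Volberg \cite{TV} proved generalizations of that theorem by a topological fixed point argument for indefinite forms, and Popescu \cite{Popescu} extended their approach to noncommuting variables. In Lemma~\ref{lem:key} the fixed point belongs to a monotone map that can be written with linear matrix inequalities. This makes it computable in time polynomial in $\log\kappa$.

In conclusion, $O(r/\varepsilon)$ states suffice to come within $1+\varepsilon$ of the best $r$-state automaton in polynomial time, and under SSEH no smaller power of $1/\varepsilon$ does. Several questions remain. With exactly $r$ states, the best factor lies between a superconstant function and $r+1$, and we do not determine it. Our lower bounds are conditional and use large alphabets. Finally, the reduced automaton may take negative values even when $f$ is a probability distribution, and we give no guarantee in total variation.

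\section{Appendix A}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
If $s=0$, then $X\succeq I$ and the zero function satisfies \eqref{eq:round}. Assume $s\geq1$, and put
\[
\theta_0=\frac{\eta}{2\kappa(n+1)},\qquad\gamma=\frac{\eta^2}{1024\,\kappa^3}.
\]

\emph{Step 1: an invertible perturbation of $I-X$.} Consider $H=I-X-\theta W$ for $\theta=\theta_0,2\theta_0,\ldots,(n+1)\theta_0$. Since $W\succeq I$, each ordered eigenvalue decreases by at least $\theta_0$ from one value of $\theta$ to the next. It therefore lies in $(-\theta_0/2,\theta_0/2)$ for at most one of them. Choose $\theta$ for which no eigenvalue lies in this interval. Then $\|H^{-1}\|\leq2/\theta_0$, the matrix $H$ has at most $s$ positive eigenvalues, and
\begin{equation}\label{eq:IH}
I-H\preceq X+\tfrac\eta2I .
\end{equation}
By \eqref{eq:normal} and \eqref{eq:W},
\[
\Delta=C^TC+\Phi(H)-H=X-\Phi(X)+\theta I\succeq\theta I .
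\]
So Lemma~\ref{lem:key} applies, and we use its notation.

\emph{Step 2: computing the fixed point.} Stack the blocks $E^{1/2}H^{-1}$ and $HA_aH^{-1}$, $a\in\Sigma$, vertically into a matrix $D$, and write $\tilde P=\diag(I,P,\ldots,P)$. For $P\succ0$,
\[
D^T\tilde P^{-1}D=H^{-1}\cG(\iota(P))H^{-1}=\cG'(P)^{-1}.
\]
With $\lambda_0$ from \eqref{eq:P0}, set
\[
b=4(1+\|D\|^2),\qquad u_1=\frac\theta{4b},\qquad u_2=\frac{u_1}b,\qquad u_3=\min\Big\{\frac{u_2}2,\frac{\theta_0^2}{4\lambda_0\kappa}\Big\}.
\]
Consider the program that maximizes $\tr P$ over symmetric $P,T$ subject to
\begin{equation}\label{eq:sdp2}
P\succeq u_3I,\qquad T\succeq u_3I,\qquad
\begin{pmatrix}\cG(P)&P\\P&T\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}T&TD^T\\DT&\tilde P\end{pmatrix}\succeq0 .
\end{equation}
By the Schur complement, the last constraint means $T\succeq T\cG'(P)^{-1}T$, that is, $T\preceq\cG'(P)$. The third constraint then gives $P\preceq\cG(P)\#T\preceq\cF(P)$. Every feasible pair therefore has $P\preceq P_*\preceq P_0$ and $T\preceq P_0$.

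The pair $(P_*,\cG'(P_*))$ is feasible. It satisfies the two block constraints because $P_*=\cF(P_*)$. It satisfies the first two because
\[
P_*\succeq\iota(P_0),\qquad \cG'(P_*)=\iota(\cG(P_*))\succeq\iota(\cG(P_0))\succeq\iota(P_0),\qquad\iota(P_0)\succeq\frac{H^2}{\lambda_0\kappa}\succeq u_3I .
\]
So the optimal value is $\tr P_*$.

For strict feasibility take $P=u_1I$ and $T=u_2I$. If $\|Z\|^2\leq a_1a_2/4$, then $\left(\begin{smallmatrix}a_1I&Z\\Z^T&a_2I\end{smallmatrix}\right)\succeq\frac12\diag(a_1I,a_2I)$. Here $\cG(P)\succeq\theta I$, $\tilde P\succeq u_1I$, $u_1^2=\theta u_2/4$ and $u_2^2\|D\|^2\leq u_1u_2/4$. So all constraints in \eqref{eq:sdp2} hold with margin $u_2/2$.

The data, $\|P_0\|$ and $1/u_2$ are bounded by a polynomial in $n$, $|\Sigma|$, $\kappa$, $\|X\|$ and $1/\eta$. By (E), we can find within the stated time a feasible $P$ with $\tr(P_*-P)\leq\gamma$. Then $0\preceq P_*-P\preceq\gamma I$.

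\emph{Step 3: the reduced automaton.} The matrix $Y=(P+H)/2$ satisfies $Y_*-\frac\gamma2I\preceq Y\preceq Y_*$. It has at most $s$ positive eigenvalues and none below $-\gamma/2$. Write its positive part as $M^TM$ with $M\in\RR^{s\times n}$. Then $\|M^TM-Y_*\|\leq\gamma/2$. From \eqref{eq:sandwich} and $\Phi(I)\preceq I$ we get
\begin{equation}\label{eq:M}
H-\tfrac\gamma2I\preceq M^TM\preceq C^TC+\Phi(M^TM)+\gamma I .
\end{equation}
Stack $C$, the matrices $MA_a$, and $\sqrt\gamma I$ vertically into a matrix $F$. The right side of \eqref{eq:M} is $F^TF$. Hence $K=M(F^TF)^{-1}F^T$ satisfies $KF=M$ and $KK^T\preceq I$. Name its blocks $\hat C^T$, $\hat A_a^T$ and $K'$, so that
\begin{equation}\label{eq:rec}
M=\hat C^TC+\sum_a\hat A_a^TMA_a+\sqrt\gamma K',\qquad\hat C^T\hat C+\sum_a\hat A_a^T\hat A_a\preceq I,\qquad\|K'\|\leq1 .
\end{equation}
Iterating the middle inequality shows that $\sum_{|w|=k}\hat A_w^T\hat A_w\preceq I$ for every $k$, and that $(\hat Oy)(w)=\hat C\hat A_wy$ defines a contraction from $\RR^s$ into $\ell^2(\Sigma^*;\RR^p)$.

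\emph{Step 4: the error.} Splitting words by their first letter gives
\[
\hat O^TO=\hat C^TC+\sum_a\hat A_a^T(\hat O^TO)A_a .
\]
By \eqref{eq:rec}, the difference $Z=M-\hat O^TO$ satisfies $Z=\sqrt\gamma K'+\sum_a\hat A_a^TZA_a$. For any $Z'\in\RR^{s\times n}$, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_{|w|=k}\hat A_w^TZ'A_w\Big\|\leq\|Z'\|\,\|\Phi^k(I)\|^{1/2}.
\]
By \eqref{eq:W}, $\Phi(W)\preceq(1-1/\kappa)W$, so $\|\Phi^k(I)\|\leq\kappa(1-1/\kappa)^k$. Iterating the equation for $Z$, we find
\[
\|Z\|\leq\sqrt{\gamma\kappa}\sum_{k\geq0}(1-1/\kappa)^{k/2}\leq2\kappa^{3/2}\sqrt\gamma=\frac\eta{16}.
\]
In particular $\|M\|\leq2$. Since $O$ is an isometry and $\hat O$ is a contraction,
\begin{align*}
\|Ox-\hat OMx\|_2^2&\leq|x|^2-2\la(M-Z)x,Mx\ra+|Mx|^2\\
&=|x|^2-|Mx|^2+2\la Zx,Mx\ra\\
&\leq x^T(I-H)x+\Big(\frac\gamma2+\frac\eta4\Big)|x|^2,
\end{align*}
where the last line uses \eqref{eq:M}. Together with \eqref{eq:IH}, this proves \eqref{eq:round}.
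\end{proof}

\section{Appendix B}

We keep the notation of Section 3. The proof of Theorem~\ref{thm:many} uses two lemmas. The first compares an arbitrary automaton with one that only deletes vertices. It relies on the nesting of the spans of slices of a tensor, the property behind tensor trains \cite{Oseledets} and behind the factorization of linear features into strided convolutions \cite{LFZ}.

\begin{lem}\label{lem:nest}
For every $s\geq1$, we have $e_s(f)^2\geq1-\max\{\sigma(T):T\subset V,\ |T|\leq Ls\}$.
\end{lem}

\begin{proof}
Let $g$ have at most $s$ states. For $j=1,\ldots,L$, let $U_j\subset\RR^{\Sigma^j}$ be the span of the functions $u\mapsto g(uw)$ with $|w|=L+1-j$, and let $P_j$ be the orthogonal projection onto $U_j$. Then $\dim U_j\leq s$ and $U_{j+1}\subset U_j\otimes\RR^\Sigma$. The restriction of $g$ to $\Sigma^{L+1}$ lies in $U_L\otimes\RR^\Sigma$. With $y_j(v)=\|P_j\lambda_{(j,v)}\|_2^2$, equation \eqref{eq:cut} gives
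\[
\|f-g\|_2^2\geq1-\|(P_L\otimes I)f\|_2^2=1-\frac1N\sum_vy_L(v).
\]
For $j<L$ we have
\[
\lambda_{(j+1,v)}=h^{-1/2}\sum_{e:\,u\to v}\lambda_{(j,u)}\otimes1_{(j,e)} .
\]
So the vectors $(P_j\otimes I)\lambda_{(j+1,v)}$ have squared norms $(Ry_j)(v)$. They are mutually orthogonal, because their last letters differ. Let $z_{j+1}(v)$ be the fraction of this squared norm that $P_{j+1}$ retains, and let it be $0$ for a zero vector. By Bessel's inequality, $\sum_vz_{j+1}(v)\leq\tr P_{j+1}\leq s$. The nesting gives $P_{j+1}=P_{j+1}(P_j\otimes I)$, and hence
\[
y_{j+1}(v)=z_{j+1}(v)\,(Ry_j)(v).
\]
Put $z_1=y_1$, which also has entries in $[0,1]$ and sum at most $s$. Then $\frac1N\sum_vy_L(v)=\EE\prod_{j=1}^Lz_j(v_j)$ for a uniformly random walk. This expectation is linear in each $z_j$. It is therefore maximized when each $z_j$ is the indicator of a set of at most $s$ vertices. It is then at most $\sigma(T)$, where $T$ is the union of these sets.
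\end{proof}

\begin{lem}\label{lem:stay}
Let $\theta>0$, and suppose that $\omega(S)\leq\theta|S|/N+\gamma$ for all $S\subset T$. Then
\[
\sigma(T)\leq(8\theta)^{(L-1)/2}+L\gamma/\theta .
\]
\end{lem}

\begin{proof}
Starting from $T$, repeatedly remove a vertex from which one step of the walk lands in the current set with probability at most $2\theta$. The set $T_0$ that remains has $\omega(T_0)\geq2\theta|T_0|/N$, so $|T_0|/N\leq\gamma/\theta$. The walk meets $T_0$ with probability at most $L\gamma/\theta$.

Order $T_1=T\setminus T_0$ by time of removal. Let $R_1$ be the restriction of $R$ to $T_1$, and $R_+$ its upper triangular part including the diagonal. The row sums of $R_+$ are at most $2\theta$ and its column sums are at most $1$, so $\|R_+\|\leq\sqrt{2\theta}$. Since $0\leq R_1\leq R_++R_+^T$ entrywise, $\|R_1\|\leq\sqrt{8\theta}$. Thus $\sigma(T_1)=\la1,R_1^{L-1}1\ra/N\leq(8\theta)^{(L-1)/2}$.
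\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Take $\alpha=\alpha_0$ and an odd $L$ with $\alpha\beta(L-1)\geq16$. These do not depend on $\varepsilon$. For $\varepsilon\leq2^{-L-1}$, put
\[
q=\Big\lfloor\frac{2^{-L}}\varepsilon\Big\rfloor,\qquad\mu=2^{L+2}L^2\varepsilon^\beta,\qquad\theta=\mu^{\alpha/4},\qquad\gamma=\frac{\varepsilon\theta}{2L}.
\]
Apply Lemma~\ref{lem:rst} with these parameters, and set $r=LN/q+2$ and $\tau=1-2\varepsilon$.

In the Yes case, let $R_S$ be the restriction of $R$ to $S$ and $x$ the constant unit vector on $S$. Then $\la x,R_Sx\ra\geq1-2\alpha\geq1/2$. Since $L-1$ is even, Jensen's inequality in an eigenbasis of $R_S$ gives
\[
\sigma(S)=\frac1q\la x,R_S^{L-1}x\ra\geq\frac{2^{1-L}}q\geq2\varepsilon .
\]
By \eqref{eq:yes}, $e_r(f)^2\leq\tau$.

In the No case, we use $r\leq2LN/q$ and $1/q\leq2^{L+1}\varepsilon$ to get $Ls/N\leq\mu$. So every $T$ with $|T|\leq Ls$ satisfies the hypothesis of Lemma~\ref{lem:stay}, and
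\[
\sigma(T)\leq(8\theta)^{(L-1)/2}+\frac\varepsilon2\leq c_L\varepsilon^2+\frac\varepsilon2 .
\]
Here $c_L$ depends only on $L$ and $\alpha$, and we used $\alpha\beta(L-1)/8\geq2$. For $\varepsilon\leq1/(2c_L)$, Lemma~\ref{lem:nest} now gives
\[
e_s(f)^2\geq1-\varepsilon=(1+\varepsilon)\tau+2\varepsilon^2. \qedhere
\]
\end{proof}

\end{document}
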